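# Sequential inspections are manipulable up to a guess

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inspector observes a process with finitely many outcomes. In each period she asks an expert for the probabilities of finitely many Borel events, which may concern the infinite future. She then applies a Borel test to the whole record. For every countable family of events, I determine the probability of passing that an ignorant expert can guarantee against the best inspection about that family. If true experts must pass almost surely, this probability is exactly $1/k^*$, where $k^*\le\infty$ is the least number of Borel pieces on each of which the vector of indicators of the events is piecewise continuous. If true experts may fail with probability $\epsilon>0$, it lies between $(1-\epsilon)/k$ and $1/k$, where $k$ counts pieces on which that vector is continuous. I also show that, whatever events it asks about, a Borel sequential inspection that true experts pass almost surely can be passed almost surely by an ignorant expert on a residual set of realizations.

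KEYWORDS. Forecasting, testing experts, zero-sum games, piecewise continuity.

JEL CLASSIFICATION. C72, C73, D83.

## 1. Introduction

Outcomes $s_0,s_1,\dots$ are drawn from a finite set $S$, according to a law that an expert says he knows. An inspector wants to find out whether he does. She cannot demand the whole law at once, but in each period she can put one question to him and record the probabilities that he gives to its finitely many possible answers. She may ask whether it will rain tomorrow, whether a firm will ever default, or whether its long-run growth rate will be positive. Which questions enable her to tell a true expert from an ignorant one, and how well?

Shmaya (2008) proves that questions about the next outcome are of no use. If a Borel test of such predictions passes true experts with high probability, then a suitably randomizing ignorant expert passes it with nearly the same probability on every realization. Shmaya also shows that the distant future is different. By asking repeatedly about one event that is not an $F_\sigma$ set, the inspector can hold the ignorant expert to probability $1/2$. These results leave open which events are useful, whether a better test could go below $1/2$, and whether sequential questions can match the test of Olszewski and Sandroni (2009), which receives the whole law in advance and rejects an ignorant expert outside a meager set.

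This paper answers the three questions. Fix a countable family of Borel events, the inspector's *agenda*. Call a Borel set of realizations a *scenario* if someone who knows that the realization lies in this set learns the truth of each event on the agenda after finitely many observations. The default of the firm, for instance, gives rise to two scenarios: it happens at some point, or it never does.

Theorem 1 says that the scenario is all that an ignorant expert needs to know. Given any scenario, he can pass any Borel inspection about the agenda on that scenario, with nearly the probability guaranteed to a true expert. If $k$ scenarios cover the realizations, he can guess one at random and pass with probability about $1/k$.

Theorem 2 says that the inspector can prevent him from doing better than this guess. A simple test suffices for every agenda: the predictions must converge to the truth, and must never give it too small a probability. There is a parallel result, with an exact value, for inspections that true experts pass almost surely. In that case the ignorant expert's guarantee against the best inspection is always one of the numbers $1,\frac12,\frac13,\dots,0$. For a single event it is $1$ if the event is both $F_\sigma$ and $G_\delta$, and $1/2$ otherwise. Theorem 2 also identifies the agendas that can defeat every strategy with certainty on some realization. One of them consists only of questions of the form "will this ever happen?"

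Theorem 3 gives a limit that no choice of questions overcomes. On a residual set of realizations, an ignorant expert can nearly match the guarantee of a true expert in any Borel sequential inspection.

Section 2 states the theorems and Section 3 discusses earlier work. Section 4 prepares a lemma about rejection in finite time. Sections 5 and 6 contain the proofs, Section 7 computes examples, and Section 8 concludes.

## 2. Sequential inspections and their values

Let $S$ be a finite set and let $\mathbb N=\{0,1,\dots\}$. The set $\Omega=S^{\mathbb N}$ of *realizations* has the product topology. Let $H=S^{<\mathbb N}$ be the set of *histories*. Write $s|_n=(s_0,\dots,s_{n-1})$, and write $[h]$ for the set of realizations that extend $h$.

A *question* is a Borel function $Y:\Omega\to\mathbb N$ with finite range. A *prediction* is an element of $\Delta(\mathbb N)$, the space of distributions over $\mathbb N$ with the $\ell^1$ metric.

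**Definition 1.** A *(sequential) inspection* consists of a map that assigns a question to every finite sequence $(p_0,s_0,\dots,p_{n-1},s_{n-1})$ of predictions and outcomes, together with a Borel test function $T:\Delta(\mathbb N)^{\mathbb N}\times\Omega\to\{0,1\}$.

In period $n$ the question is asked, the expert replies with $p_n$, and then $s_n$ is observed. A *prediction rule* is a function $f:H\to\Delta(\mathbb N)$. Let $Y_h^f$ be the question asked after $h$ when the expert follows $f$. The rule $f$ *passes over* $s$ if $T((f(s|_n))_n,s)=1$.

**Definition 2.** A rule $f$ is *truthful* for a Borel probability measure $P$ on $\Omega$ if
$$f(h)[y]=P(Y^f_h=y\mid [h])\qquad\text{for all } y \text{ and all } h \text{ with } P([h])>0 .$$
An inspection has *error at most $\epsilon$* if, for every $P$, every rule that is truthful for $P$ passes with $P$-probability at least $1-\epsilon$. It is *error-free* if this holds with $\epsilon=0$.

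Truthful rules exist for every $P$, by induction on the length of $h$. A *strategy* of an ignorant expert is a Borel probability measure $\xi$ on the Polish space of prediction rules.

**Definition 3.** For an inspection $I$, let $u_I(\xi,s)=\xi(\{f\mid f\text{ passes over }s\})$. The *value* of $I$ is
$$\operatorname{val}(I)=\sup_\xi\inf_{s\in\Omega}u_I(\xi,s).$$

In these terms, Theorem 1 of Shmaya (2008) says that $\operatorname{val}(I)\ge1-\epsilon$ if $I$ has error at most $\epsilon$ and always asks for the next outcome.

An *agenda* is a sequence $\mathcal B=(B_0,B_1,\dots)$ of Borel subsets of $\Omega$, possibly with repetitions. Put
$$X(s)=(X_i(s))_{i\in\mathbb N}\in\{0,1\}^{\mathbb N},\qquad X_i=\mathbf 1_{B_i}.$$
An inspection is *about* $\mathcal B$ if each of its questions is a function of finitely many outcomes and finitely many of the $X_i$. So the inspector may ask for joint distributions, may look any finite distance ahead, and may adapt her questions to earlier replies.

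**Definition 4.** A Borel set $L\subseteq\Omega$ is a *scenario* if the restriction of $X$ to $L$ is continuous. It is a *piecewise scenario* if it is covered by countably many closed sets $F$ for each of which $L\cap F$ is a scenario.

Let $k(\mathcal B)$ be the least number of scenarios that cover $\Omega$, and let $k^*(\mathcal B)$ be the least number of piecewise scenarios that cover $\Omega$. Each number is $\infty$ if there is no finite cover, and $1/\infty=0$.

**Theorem 1.** *Let $I$ be an inspection about $\mathcal B$.*

*(i) If $I$ has error at most $\epsilon$ and $L$ is a scenario, then for every $\delta>0$ there is a strategy $\xi$ with $u_I(\xi,s)\ge1-\epsilon-\delta$ for all $s\in L$.*

*(ii) If $I$ is error-free and $L$ is a piecewise scenario, then there is a strategy $\xi$ with $u_I(\xi,s)=1$ for all $s\in L$.*

I now describe the inspections that give the converse. Fix a function $j:\mathbb N\to\mathbb N$ that takes every value infinitely often. In period $n$ ask the question $X_{j(n)}$. Let $r_n=p_n[X_{j(n)}(s)]$ be the probability that the expert gives to the correct answer. Consider the conditions
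$$r_n\to1\ \text{ along }\{n\mid j(n)=i\},\ \text{ for every } i, \tag{1}$$
$$r_n>2^{-m-j(n)}\ \text{ for every } n. \tag{2}$$
For $m\in\mathbb N$, the inspection $I_m$ passes the expert if (1) and (2) hold. The inspection $I_*$ passes him if he passes $I_m$ for some $m$.

**Theorem 2.** *Let $\mathcal B$ be an agenda.*

*(i) Every error-free inspection about $\mathcal B$ has value at least $1/k^*(\mathcal B)$. The inspection $I_*$ is error-free, and*
$$\operatorname{val}(I_*)=1/k^*(\mathcal B).$$

*(ii) Every inspection about $\mathcal B$ with error at most $\epsilon$ has value at least $(1-\epsilon)/k(\mathcal B)$. The inspection $I_m$ has error at most $2^{2-m}$ and value at most $1/k(\mathcal B)$.*

*(iii) If $\Omega$ is a countable union of scenarios, then for every inspection $I$ about $\mathcal B$ with error at most $\epsilon<1$ there is a strategy $\xi$ with $u_I(\xi,s)>0$ for all $s$. Otherwise, for every strategy $\xi$ there is a realization $s$ with $u_{I_*}(\xi,s)=0$.*

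Thus all error-free inspections about an agenda have value 1 if and only if $\Omega$ itself is a piecewise scenario. If it is not, one of them has value at most $1/2$.

*Remark 1.* The inspection $I_*$ asks one yes-or-no question per period, on a schedule fixed in advance. By part (i), adding joint distributions, adaptive questions, or calibration tests of short-run predictions cannot lower the value while keeping the inspection error-free.

The last theorem places no restriction on the events that the inspector uses.

**Theorem 3.** *Let $I$ be any sequential inspection with error at most $\epsilon$. There is a dense $G_\delta$ set $L\subseteq\Omega$ such that, for every $\delta>0$, some strategy passes with probability at least $1-\epsilon-\delta$ over every $s\in L$. If $I$ is error-free, some strategy passes with probability 1 over every $s\in L$.*

## 3. Related literature

### 3.1 *Finite-horizon predictions*

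The manipulability of calibration tests (Foster and Vohra 1998, Lehrer 2001) was extended to general classes of tests by Sandroni (2003), Vovk and Shafer (2005), Olszewski and Sandroni (2008), and Shmaya (2008). Section 7 of the last paper states the result for predictions with any finite horizon, and Shmaya (2011) notes that it follows from his determinacy theorem for games with eventual perfect monitoring. This is the case of Theorem 1(i) in which the agenda is trivial and $L=\Omega$.

My proof of Theorem 1 follows the outline of Shmaya (2011): restrict probabilities to finite grids, replace a Borel set by a closed one, and apply a minimax theorem. The new difficulty is that a scenario need not be closed. An event can remain unresolved for an unbounded time on the scenario, and forever outside it. As a result, the beliefs that the ignorant expert announces need not come from any probability measure on $\Omega$, so the bound on the error does not apply to them directly. Lemmas 2 and 3 deal with this.

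The replacement of a Borel set by a closed one comes from Martin (1998) and Maitra and Sudderth (1998). Vovk (2009) obtains a related result for one-period binary predictions from Choquet's theorem. Lemma 1 is a version of this known fact.

### 3.2 *Infinite-horizon predictions*

In Dekel and Feinberg (2006) and Olszewski and Sandroni (2009), the expert delivers a probability measure on $\Omega$ at the outset. The test in the second paper is error-free, and every strategy fails it with probability 1 outside a meager set. By Theorem 3, no error-free sequential inspection has this property. Sandroni and Shmaya (2013) obtain a non-manipulable test of one-period predictions by requiring only exchangeable laws to pass. Here all laws must pass.

Pomatto, Al-Najjar, and Sandroni (2014) show that tests with open rejection sets are manipulable if they must pass finitely additive opinions. The beliefs used in Section 5 may also fail to be countably additive, but my inspections are only required to pass countably additive laws.

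For a single event, condition (1) is the test of Shmaya (2008, Section 7).

### 3.3 *Decompositions of functions*

The number $k(\mathcal B)$ is a Borel version of the basesize of $X$ (see Pauly 2010). Piecewise continuity is studied by Jayne and Rogers (1982). Decomposition into countably many continuous functions is studied by Cichoń et al. (1991) and Solecki (1998).

Lemmas 6 and 7 turn a strategy into a decomposition of $X$. They are modeled on the theorem of Pitt (1989) that a probabilistic learner of recursive functions who succeeds with probability above $1/(k+1)$ can be replaced by $k$ deterministic learners. The use of a tree of bounded width in Lemma 6 is familiar from recursion theory (see Kummer 1992).

## 4. Rejection in finite time

Consider the following control problem. For each history $h$ there is a finite nonempty set $C_h$ of choices. A *run* is a sequence $(c_0,s_0,c_1,s_1,\dots)$ with $c_n\in C_{s|_n}$. The topology on runs is generated by initial segments. For each initial segment that ends with a choice, a distribution $q(\cdot\mid c_0,s_0,\dots,c_n)$ of $s_n$ is given.

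A *policy* is an element $\mu$ of $\prod_hC_h$. It induces a distribution $P_\mu$ on $\Omega$. Let $\rho(\mu,s)$ be the run with outcomes $s$ and choices $c_n=\mu_{s|_n}$.

I use the theorem of Martin (1975): in a two-player win-or-lose game of perfect information, with countably many moves at each position and a Borel winning set, one of the players has a winning strategy.

**Lemma 1.** *Let $R$ be a Borel set of runs such that $P_\mu(\rho(\mu,\cdot)\in R)\le\epsilon$ for every policy $\mu$. For every $\eta>0$ there is an open set $U\supseteq R$ such that $P_\mu(\rho(\mu,\cdot)\in U)\le\epsilon+\eta$ for every $\mu$.*

*Proof.* Assume that $\epsilon+\eta\le1$, since otherwise there is nothing to prove. Fix a rational $v\in(\epsilon,\epsilon+\eta)$.

A bettor starts with capital $W_0=v$. At stage $n$ he chooses a bet $w:C_{s|_n}\times S\to\mathbb Q\cap[0,1]$ such that
$$\sum_a q(a\mid c)\,w(c,a)\le W_n\quad\text{for every }c,$$
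where the past is suppressed from the notation. His opponent then chooses $(c_n,s_n)$, and $W_{n+1}=w(c_n,s_n)$. The bettor wins if the run is not in $R$ or his capital ever equals 1. By Martin's theorem, one player has a winning strategy.

If the bettor has one, let $U$ be the set of runs on which this strategy reaches capital 1. This set is open and contains $R$. Under each policy the capital is a nonnegative supermartingale that starts at $v$, so $U$ has probability at most $v$, as required.

It remains to rule out a winning strategy $\tau$ for the opponent. Consider a position consistent with $\tau$, with capital $W$. Let $\bar w(c,a)$ be the supremum of $w(c,a)$ over the legal bets $w$ to which $\tau$ responds with $(c,a)$, and let it be 0 if there is no such bet. I claim that for some $c$,
$$\sum_aq(a\mid c)\,\bar w(c,a)\ge W. \tag{3}$$
If not, there is a legal bet $w$ that exceeds $\bar w$ wherever $\bar w<1$ and equals 1 elsewhere. The response $(c,a)$ of $\tau$ satisfies $w(c,a)\le\bar w(c,a)$. So $w(c,a)=1$ and the bettor wins, which is impossible.

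Choose $\theta\in(0,v-\epsilon)$. I define a policy $\mu$ and attach positions consistent with $\tau$ to certain histories, which I call live. The empty history is live and has the initial position. If $h$ is live and has length $n$, let $\mu_h$ be a choice $c$ that satisfies (3). For each $a$ with $\bar w(c,a)>0$, declare $ha$ live. Its position is obtained by making a bet $w$ to which $\tau$ responds with $(c,a)$ and which satisfies $w(c,a)\ge\bar w(c,a)-\theta2^{-n-1}$. At histories that are not live, $\mu$ is arbitrary.

Let $V_n$ be the capital attached to $s|_n$ if this history is live, and 0 otherwise. By (3), $E_\mu V_{n+1}\ge E_\mu V_n-\theta2^{-n-1}$. Since $V_n\le1$, the history $s|_n$ is live with probability at least $v-\theta$. These events decrease with $n$, so with probability at least $v-\theta>\epsilon$ all of them occur. In that case $\rho(\mu,s)$ comes from a play consistent with $\tau$, and therefore belongs to $R$. This contradicts the hypothesis. $\square$

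## 5. Proof of Theorems 1 and 3

Fix an inspection with error at most $\epsilon$. Call a prediction *rational* if it has finite support and rational values. Let $\mathcal Y$ be the countable set of questions that are asked after sequences in which all predictions are rational.

**Proposition 1.** *Let $L$ be a Borel set, covered by closed sets $F_0\subseteq F_1\subseteq\cdots$. Assume that every question in $\mathcal Y$ has a continuous restriction to every set $L\cap F_N$.*

*(i) If $F_0=\Omega$, then for every $\delta>0$ some strategy passes with probability at least $1-\epsilon-\delta$ over every $s\in L$.*

*(ii) If $\epsilon=0$, then some strategy passes with probability 1 over every $s\in L$.*

The proposition implies Theorem 1. Indeed, a question about $\mathcal B$ is continuous on every scenario. Also, the closed sets in Definition 4 can be taken to increase, because a function that is continuous on each of finitely many relatively closed sets is continuous on their union.

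The proposition also implies Theorem 3. Countably many Borel functions have continuous restrictions to a common dense $G_\delta$ set $L$ (Kechris 1995, Theorem 8.38). Apply this fact to $\mathcal Y$ and take $F_N=\Omega$.

The rest of the section proves the proposition. Assume that $L\neq\emptyset$, fix $\delta\in(0,1)$, and put $\delta_n=\delta2^{-n-1}$.

### *Models*

I construct finite Borel partitions $\mathcal P_0=\{L\},\mathcal P_1,\mathcal P_2,\dots$ of $L$ into nonempty *cells*. Each partition refines the preceding one, and each cell of $\mathcal P_n$ lies in $[h]$ for one $h\in S^n$. Cells of different partitions are treated as distinct objects even if they are equal as sets. The *children* of $A\in\mathcal P_n$ are the cells of $\mathcal P_{n+1}$ that it contains.

The *rank* of a cell is the least $N$ such that the cell meets $F_N$. A child is a *jump* if its rank exceeds that of its parent. Every cell has a child that is not a jump.

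Once $\mathcal P_{n+1}$ is defined, choose for each $A\in\mathcal P_n$ a finite set $G(A)$ of strictly positive rational distributions over its children, with two properties.

- (G1) Every $g\in G(A)$ gives the jumps total probability at most $2^{1-n}$.
- (G2) If a distribution $q$ over the children gives the jumps total probability at most $2^{-n}$, then $g\ge(1-\delta_n)q$ for some $g\in G(A)$.

Such a set exists. If $A$ has $d$ children, take an integer $t\ge d/\delta_n$, and let $G(A)$ consist of the strictly positive distributions that satisfy (G1) and have values in $\frac1t\mathbb Z$. Given $q$ as in (G2), raise each coordinate of $(1-\delta_n)q$ to the next strictly larger multiple of $1/t$. The sum is at most 1. Give the remainder to any child. The resulting distribution gives the jumps at most $2^{-n}+\delta_n\le2^{1-n}$.

A *model* is an element $\mu=(\mu_A)$ of the compact metrizable space $M=\prod_AG(A)$. It gives weights to cells: the cell of $\mathcal P_0$ has weight 1, and $\mu(A')=\mu(A)\mu_A[A']$ for a child $A'$ of $A$. It also defines a prediction rule $f_\mu$. If $h\in S^n$ and $[h]$ meets $L$, put
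$$f_\mu(h)[y]=\frac{\sum\{\mu(A)\mid A\in\mathcal P_{n+1},\ A\subseteq[h],\ Y^{f_\mu}_h=y\text{ on }A\}}{\sum\{\mu(A)\mid A\in\mathcal P_{n+1},\ A\subseteq[h]\}}. \tag{4}$$
If $[h]$ does not meet $L$, let $f_\mu(h)$ be the point mass at 0.

Finally, let $\mathcal P_{n+1}$ be the partition of $L$ generated by $\mathcal P_n$, the outcome $s_n$, and all questions $Y_h^{f_\mu}$ with $h\in S^n$ and $\mu\in M$. This is a valid induction. These questions are determined by $h$ and the predictions made before period $n$. Those predictions are rational and, by (4), depend only on $\mathcal P_0,\dots,\mathcal P_n$ and on the coordinates $\mu_A$ for cells $A$ of $\mathcal P_0,\dots,\mathcal P_{n-1}$. So there are finitely many such questions, they are already defined, and they belong to $\mathcal Y$.

Each cell is defined within $L$ by the values of finitely many outcomes and questions in $\mathcal Y$. Hence
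$$A\cap F_N\text{ is closed in }L\cap F_N,\quad\text{for every cell }A\text{ and every }N. \tag{5}$$

Let $Z$ be the compact space of *branches* $z=(A_0,A_1,\dots)$, where $A_0=L$ and $A_{n+1}$ is a child of $A_n$. Let $\pi(z)$ be the realization such that $A_n\subseteq[\pi(z)|_n]$ for all $n$. The map $\pi$ is continuous. The weights of a model $\mu$ define a probability measure $\hat\mu$ on $Z$. Let $P_\mu$ be its image under $\pi$.

The cells of a branch may have empty intersection, so $f_\mu$ need not be truthful for $P_\mu$. Nevertheless the bound on the error survives on $L$.

**Lemma 2.** *For every model $\mu$, $P_\mu(\{s\in L\mid f_\mu\text{ fails over }s\})\le\epsilon$.*

*Proof.* I first show that for $\hat\mu$-almost every branch $z=(A_0,A_1,\dots)$,
$$\pi(z)\in L\quad\Longrightarrow\quad\pi(z)\in A_m\text{ for every }m. \tag{6}$$
By (G1) and the Borel–Cantelli lemma, almost every branch has finitely many jumps. The ranks of its cells are then bounded by some $N$. Choose $x^n\in A_n\cap F_N$. Then $x^n\to\pi(z)$, so $\pi(z)\in F_N$. Since $x^n\in A_m$ for $n\ge m$, (5) gives (6).

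Let $K$ be a nonempty compact subset of the Borel set in the lemma. By inner regularity, it suffices to show that $P_\mu(K)\le\epsilon$. To do so I construct a law $P$ whose truthful predictions agree with $f_\mu$ along $K$.

Choose a point $x_A$ in every cell $A$. Define a Borel map $\psi:Z\to L$ as follows. If $\pi(z)\in K$, put $\psi(z)=\pi(z)$. Otherwise let $n$ be the least number such that $[\pi(z)|_n]$ is disjoint from $K$, and put $\psi(z)=x_{A_n}$. Let $P$ be the image of $\hat\mu$ under $\psi$. Then $P(L)=1$ and $P(K)\ge P_\mu(K)$.

Let $h\in S^m$ be such that $[h]$ meets $K$, and let $z$ satisfy (6). I claim that if either $\pi(z)$ or $\psi(z)$ lies in $[h]$, then $\psi(z)\in A_{m+1}$. If $\pi(z)\in K$, this is (6). Otherwise both points lie in $[\pi(z)|_n]$, with $n$ as above. This cylinder meets $[h]$ but is disjoint from $K$, so $n>m$. Hence $\psi(z)\in A_n\subseteq A_{m+1}$.

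Now let $A\in\mathcal P_{m+1}$ be contained in $[h]$. By the claim, almost surely $\psi(z)\in A$ if and only if $A_{m+1}=A$. So $P(A)=\mu(A)>0$. It follows from (4) that $f_\mu(h)$ is the distribution of $Y_h^{f_\mu}$ under $P(\cdot\mid[h])$.

Let $f$ be truthful for $P$. By induction on the length of $h$, the rules $f$ and $f_\mu$ face the same question and give the same reply at every $h$ such that $[h]$ meets $K$. So $f$ fails over every point of $K$. Therefore $P_\mu(K)\le P(K)\le\epsilon$. $\square$

The next lemma shows that (G1) leaves enough models to respond to any finitely supported distribution on $L$.

**Lemma 3.** *There is a function $\kappa:L\to(0,1]$, identically 1 if $F_0=\Omega$, with the following property. For every finitely supported distribution $Q$ on $L$ there is a model $\mu$ such that*
$$P_\mu(\{s\})\ge(1-\delta)\,\kappa(s)\,Q(s)\quad\text{for every }s\in L.$$

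*Proof.* For $s\in L$, let $z_s$ be the branch of cells that contain $s$. Their ranks are nondecreasing and bounded, so $z_s$ has finitely many jumps.

Define a measure $\nu_s$ on $Z$ by its transitions. From the cell of $z_s$ in $\mathcal P_n$, move to the next cell of $z_s$ with probability 1 if that cell is not a jump, and with probability $2^{-n}$ if it is. Put any remaining probability on a child that is not a jump. From all other cells, move to a child that is not a jump. Let $\kappa(s)=\nu_s(\{z_s\})$. This number is positive. It equals 1 if $F_0=\Omega$, because then there are no jumps.

Let $\nu=\sum_sQ(s)\nu_s$. At a cell $A\in\mathcal P_n$ that $\nu$ reaches with positive probability, the transition of $\nu$ is an average of transitions of the $\nu_s$. So it gives the jumps at most $2^{-n}$. Use (G2) to choose $\mu_A$ at least $1-\delta_n$ times this transition, and choose the other coordinates of $\mu$ arbitrarily. Since $\prod_n(1-\delta_n)\ge1-\delta$,
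$$P_\mu(\{s\})\ge\hat\mu(\{z_s\})\ge(1-\delta)\nu(\{z_s\})\ge(1-\delta)\kappa(s)Q(s).\qquad\square$$

### *Randomizing over models*

**Lemma 4.** *Let $\ell:M\times\Omega\to\mathbb N\cup\{\infty\}$ be lower semicontinuous, and suppose that $\int\ell(\mu,s)\,P_\mu(ds)\le b<\infty$ for every $\mu$. Then there is a probability measure $\zeta$ on $M$ such that*
$$\kappa(s)\int\ell(\mu,s)\,\zeta(d\mu)\le\frac b{1-\delta}\quad\text{for every }s\in L.$$

*Proof.* For a finite nonempty $E\subseteq L$ and $t\in\mathbb N$, let $D(E,t)$ be the set of measures $\zeta$ that satisfy the required inequality for all $s\in E$, with $\min(\ell,t)$ in place of $\ell$. By lower semicontinuity, $D(E,t)$ is closed in the compact space of probability measures on $M$.

As $\mu$ varies, the vector $(\kappa(s)\min(\ell(\mu,s),t))_{s\in E}$ takes finitely many values. By Lemma 3, for every distribution $Q$ on $E$, one of these vectors has $Q$-average at most $b/(1-\delta)$. By the minimax theorem for finite games, $D(E,t)$ is nonempty.

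These sets decrease as $E$ and $t$ increase, so by compactness they have a common point. Monotone convergence completes the proof. $\square$

*Proof of Proposition 1.* Group the coordinates of a model by history: for $h\in S^n$ let
$$C_h=\prod\{G(A)\mid A\in\mathcal P_n,\ A\subseteq[h]\},$$
where an empty product is a singleton. Models are then exactly the policies of Section 4.

The weights of the cells of $\mathcal P_{n+1}$ contained in $[h]$ depend only on the choices at $h$ and at its initial segments. By (4) and induction, the same is true of $f_\mu(h)$. If $[h]$ meets $L$, it is also true of $P_\mu([ha])/P_\mu([h])$. Take this ratio as the transition probability of the control problem, and take arbitrary transitions if $[h]$ does not meet $L$. The two definitions of $P_\mu$ then agree, and the sequence of predictions is a continuous function of the run.

Let $R$ be the set of runs in which $s\in L$ and the predictions fail the test. This set is Borel. By Lemma 2, it has probability at most $\epsilon$ under every policy.

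For (i), apply Lemma 1 with $\eta=\delta$ to obtain $U$, and apply Lemma 4 to $\ell(\mu,s)=\mathbf 1_U(\rho(\mu,s))$. The expert draws $\mu$ from $\zeta$ and uses $f_\mu$. This is a strategy because $\mu\mapsto f_\mu$ is continuous. Since $\kappa=1$, he fails over each $s\in L$ with probability at most $(\epsilon+\delta)/(1-\delta)$. As $\delta$ was arbitrary, (i) follows.

For (ii), Lemma 1 gives open sets $U_1,U_2,\dots$ containing $R$, such that $U_i$ has probability at most $2^{-i}$ under every policy. Apply Lemma 4 with $b=1$ to
$$\ell(\mu,s)=\sum_{i\ge1}\mathbf 1_{U_i}(\rho(\mu,s)).$$
For each $s\in L$ we have $\kappa(s)>0$, so $\ell(\mu,s)$ is finite for $\zeta$-almost every $\mu$. But $\ell(\mu,s)=\infty$ whenever $f_\mu$ fails over $s$. So the expert passes over $s$ with probability 1. $\square$

## 6. Proof of Theorem 2

**Lemma 5.** *The inspection $I_m$ has error at most $2^{2-m}$, and $I_*$ is error-free.*

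*Proof.* Let the expert be truthful for $P$. Condition (1) holds almost surely by Lévy's zero-one law.

Fix $i$ and $b\in\{0,1\}$. Consider the minimal histories $h$ of positive probability such that $P(X_i=b\mid[h])\le2^{-m-i}$. Their cylinders are disjoint. So the probability that one of them occurs and $X_i=b$ is at most $2^{-m-i}$. Summing over $i$ and $b$ shows that (2) fails with probability at most $2^{2-m}$. The claim about $I_*$ follows by letting $m\to\infty$. $\square$

Both remaining lemmas use the following consequence of (1). If $f$ passes $I_*$ over $s$, then
$$\text{for all } i \text{ and } m \text{ there is } n \text{ with } j(n)=i \text{ and } f(s|_n)[1-X_i(s)]\le2^{-m-i}. \tag{7}$$

**Lemma 6.** *For every strategy $\xi$, every $m$, and every integer $k\ge1$, the set of realizations $s$ with $u_{I_m}(\xi,s)>1/(k+1)$ is covered by $k$ scenarios.*

*Proof.* Say that a rule *commits* on $i$ in the first period $n$ such that $j(n)=i$ and $\min(p_n[0],p_n[1])\le2^{-m-i}$. It commits to 1 if $p_n[0]\le2^{-m-i}$, and to 0 otherwise.

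Let $\varphi_f(h)$ be the longest binary string $(b_0,\dots,b_{d-1})$ such that, along $h$ and before period $|h|$, the rule $f$ has committed to $b_i$ on each $i<d$. This string is a Borel function of $f$, has length at most $|h|$, and can only be extended as $h$ is extended. If $f$ passes $I_m$ over $s$, then by (7) it commits on every $i$, and by (2) its commitments are correct. So $\varphi_f(s|_n)$ increases to $X(s)$.

Let $\Theta_h$ be the set of strings $\sigma$ such that
$$\xi(\{f\mid\varphi_f(h)\text{ extends }\sigma\})>1/(k+1).$$
This is a finite tree. It contains the empty string and grows as $h$ is extended. Incomparable strings correspond to disjoint sets of rules, so $\Theta_h$ has at most $k$ leaves.

I define strings $\sigma_1(h),\dots,\sigma_k(h)$ by induction on $h$, so that each of them can only be extended as $h$ is extended. If $\Theta_h$ has $d$ leaves, then the first $d$ strings are these leaves and the others are empty. At the empty history, all the strings are empty. To pass from $h$ to $ha$, extend each leaf of $\Theta_h$ to a leaf of $\Theta_{ha}$. These extensions are distinct. Give the remaining leaves of $\Theta_{ha}$ to the next unused indices.

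Let $L_l$ be the Borel set of realizations $s$ such that $\sigma_l(s|_n)$ increases to $X(s)$. If $s\in L_l$, then $\sigma_l(s|_n)$ is an initial segment of $X(s')$ for every $s'\in L_l\cap[s|_n]$, and its length tends to infinity. So $L_l$ is a scenario.

Suppose that $u_{I_m}(\xi,s)>1/(k+1)$. By monotone convergence, each initial segment of $X(s)$ belongs to $\Theta_{s|_n}$ for some $n$, and so is extended by some $\sigma_l(s|_n)$. One index $l$ serves for infinitely many initial segments, and then $s\in L_l$. $\square$

Under $I_*$ the threshold $m$ may depend on both the rule and the realization. A rule that fails need not have any threshold at all. This calls for a different construction.

**Lemma 7.** *For every strategy $\xi$, every integer $k\ge1$, and every $\eta>0$, the set of realizations $s$ with*
$$u_{I_*}(\xi,s)>\frac1{k+1}+(k+1)\eta \tag{8}$$
*is covered by $k$ piecewise scenarios.*

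*Proof.* Say that $f$ *$m$-excludes* $x\in\{0,1\}^{\mathbb N}$ along $s$ if $f(s|_n)[x_{j(n)}]\le2^{-m-j(n)}$ for some $n$. For fixed $f$ and $m$, this is an open condition on $(s,x)$. A rule that passes $I_m$ over $s$ does not $m$-exclude $X(s)$. By (7), a rule that passes $I_*$ over $s$ $m$-excludes every $x\ne X(s)$, for every $m$.

Let $\mathcal E$ be a countable algebra that generates the Borel sets of prediction rules. Enumerate as $(E_t,m_t)$, $t\in\mathbb N$, all pairs in $\mathcal E\times\mathbb N$ with $\xi(E_t)>1/(k+1)$. Put
$$\Gamma_t=\big\{(s,x)\ \big|\ \xi(\{f\in E_t\mid f\ m_t\text{-excludes }x\text{ along }s\})\le\eta\big\}.$$
By Fatou's lemma, $\Gamma_t$ is closed, and hence compact. Let $\Gamma_t(s)$ be its section at $s$. The set $D_t=\{s\mid\Gamma_t(s)\neq\emptyset\}$ is closed.

For each $s$, select indices $t_1(s),t_2(s),\dots$ for as long as possible, as follows. The next index is the least $t$ such that $s\in D_t$ and $E_t$ is disjoint from the sets already selected. The selected sets are disjoint and have measure above $1/(k+1)$, so the selection stops after at most $k$ steps. For $l=1,\dots,k$ let
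$$L_l=\{s\mid t_l(s)\text{ is defined and }\Gamma_{t_l(s)}(s)=\{X(s)\}\}.$$

*Each $L_l$ is a piecewise scenario.* The set of realizations whose first $l$ selected indices form a given tuple $(t_1,\dots,t_l)$ is a Boolean combination of finitely many of the closed sets $D_t$. So it is a countable union of closed sets. Taken over all tuples, these closed sets form a countable cover of $L_l$.

Let $F$ be one of them, belonging to the tuple $(t_1,\dots,t_l)$. The graph of $X$ over $L_l\cap F$ is the intersection of the closed set $\Gamma_{t_l}$ with $(L_l\cap F)\times\{0,1\}^{\mathbb N}$. A function into a compact space with a closed graph is continuous, so $X$ is continuous on $L_l\cap F$.

The set $L_l$ is also Borel. Indeed, the condition $(s,X(s))\in\Gamma_t$ is Borel. And $\Gamma_t(s)$ has more than one point exactly when, for some $i$, it contains both a point with $x_i=0$ and a point with $x_i=1$. For each $i$ this is a closed condition on $s$.

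*The sets $L_l$ cover the required set.* Suppose that $s$ satisfies (8) but belongs to no $L_l$. Let $V_m$ be the set of rules that pass $I_m$ over $s$. These sets increase to the set $V$ of rules that pass $I_*$ over $s$.

Let $t=t_l(s)$ be a selected index. If $\xi(E_t\cap V)>\eta$, then the nonempty set $\Gamma_t(s)$ contains no point other than $X(s)$, and so $s\in L_l$. Hence $\xi(E_t\cap V)\le\eta$. Let $E'\in\mathcal E$ be the union of the selected sets. By (8), $\xi(V\setminus E')>1/(k+1)+\eta$. Therefore, for some $m$,
$$\xi(V_m\setminus E')>\frac1{k+1}+\eta .$$
Choose $E''\in\mathcal E$ with $\xi(E''\,\triangle\,V_m)<\eta$, and put $E=E''\setminus E'$. Then $\xi(E)>1/(k+1)$, so $(E,m)=(E_t,m_t)$ for some $t$. Also $\xi(E\setminus V_m)<\eta$, so $X(s)\in\Gamma_t(s)$ and $s\in D_t$. Since $E$ is disjoint from the selected sets, the selection could have continued. This is a contradiction. $\square$

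*Proof of Theorem 2.* The bounds on the errors are Lemma 5.

For the lower bounds in (i) and (ii), assume that the relevant number is finite and take a smallest cover. The expert chooses one of its members uniformly at random and uses the strategy that Theorem 1 provides for it. For the first claim of (iii), he does the same with a countable cover, with positive weights on all its members and with $\delta<1-\epsilon$.

If $\operatorname{val}(I_*)>1/(k+1)$ for an integer $k\ge1$, then some $\xi$ and $\eta$ satisfy (8) for all $s$. By Lemma 7, $k^*(\mathcal B)\le k$. Thus $\operatorname{val}(I_*)\le1/(k+1)$ whenever $1\le k<k^*(\mathcal B)$, and this gives $\operatorname{val}(I_*)\le1/k^*(\mathcal B)$. In the same way, Lemma 6 gives $\operatorname{val}(I_m)\le1/k(\mathcal B)$.

Finally, $u_{I_*}(\xi,s)=\sup_mu_{I_m}(\xi,s)$. By Lemma 6, applied to all $m$ and $k$, the set where this number is positive is covered by countably many scenarios. This proves the second claim of (iii). $\square$

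## 7. Examples of agendas

**Example 1 (one event).** Let the agenda consist of a Borel set $B$. Both $B$ and its complement are scenarios, so $k^*\le k\le2$. We have $k=1$ exactly when $B$ is clopen. We have $k^*=1$ exactly when $\Omega$ is a countable union of closed sets $F$ with $F\cap B$ and $F\setminus B$ closed, that is, when $B$ is both $F_\sigma$ and $G_\delta$.

Hence no error-free inspection about one event improves on the bound $1/2$ in Example 1 of Shmaya (2008), however complicated the event and the test may be. For the event that the firm ever defaults, every error-free inspection has value 1, but an arbitrarily small error brings the value down to at most $1/2$. $\Diamond$

**Example 2 (every reciprocal occurs).** Let $S=\{1,\dots,d\}$ and $Y(s)=\limsup_ns_n$. Let the agenda consist of the events $\{Y=y\}$. Then $k=k^*=d$.

The $d$ events are scenarios, so $k\le d$. I show by induction on $y$ that, for every history $h$, at least $y$ piecewise scenarios are needed to cover the set $K$ of realizations that begin with $h$ and continue in $\{1,\dots,y\}$. This is clear for $y=1$.

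Let $y>1$ and take a finite cover. The set $K\cap\{Y=y\}$ is a dense $G_\delta$ in $K$. By Baire's theorem there are a member $L$ of the cover, one of its closed sets $F$, and an extension $h'$ of $h$, such that $K\cap[h']\cap L\cap F\cap\{Y=y\}$ is dense in the nonempty set $K\cap[h']$. Then $F\supseteq K\cap[h']$, and by continuity $Y=y$ throughout $L\cap K\cap[h']$. So the other members of the cover contain all realizations that begin with $h'$ and continue in $\{1,\dots,y-1\}$. By induction there are at least $y-1$ of them. $\Diamond$

**Example 3 (counting).** Let $S=\{0,1\}$ and let $B_i$ be the event that there are more than $i$ ones. Then $k^*=2$ and $k=\infty$.

The realizations with infinitely many ones form a scenario. The remaining realizations are countable, so they form a piecewise scenario. On the other hand, a countable closed cover of $\Omega$ has a member that contains a cylinder, and $X$ is not continuous on any cylinder. So $k^*=2$.

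Now take any cover by scenarios, and let $s^0=000\dots$. Given $s^i$ with exactly $i$ ones, choose a member $L^i$ of the cover that contains it. By continuity, $s^i$ has an initial segment $h_i$, containing all its ones, such that $L^i\cap[h_i]$ is disjoint from $B_i$. Put $s^{i+1}=h_i1000\dots$. None of $s^{i+1},s^{i+2},\dots$ belongs to $L^i$. So the $L^i$ are distinct and $k=\infty$.

The best error-free inspection about this agenda has value $1/2$, while an arbitrarily small error permits value 0. $\Diamond$

**Example 4 (certain rejection).** This is a version of Pawlikowski's function (Cichoń et al. 1991). Let $S=\{0,1\}$ and divide $\mathbb N$ into infinite sets $N_0,N_1,\dots$. Let $B_i$ be the open event that $s_n=1$ for some $n\in N_i$.

Given scenarios $L_0,L_1,\dots$, choose open sets $U_i$ with $U_i\cap L_i=L_i\setminus B_i$. Define $s$ inductively: for $n\in N_i$, put $s_n=1$ if and only if $[s|_n]\subseteq U_i$. Then $s\in B_i$ if and only if $s\in U_i$. So $s$ belongs to no $L_i$.

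By Theorem 2(iii), every strategy fails the error-free inspection $I_*$ with probability 1 over some realization. Shmaya (2008, Theorem 2) obtains this property for one-period predictions with a non-Borel test, using the axiom of choice. With questions about open events, an explicit Borel test suffices. $\Diamond$

## 8. Conclusions

When the outcome set is finite, questions have finitely many answers, and tests are Borel, the power of an agenda is described by two covering numbers. The best error-free inspection has value $1/k^*$. When a positive error is allowed, the best attainable value tends to $1/k$ as the allowance tends to zero. The ignorant expert can imitate a true expert once he has guessed the right piece of the cover, and a simple inspection holds him to the odds of that guess.

Three limits should be noted. Theorem 2 evaluates the best inspection about an agenda, and a particular inspection may be weaker. For a fixed positive error $\epsilon$, it determines the best value only up to the factor $1-\epsilon$. Finally, the inspections $I_m$ and $I_*$ use the entire infinite record, and the strategies of Theorem 1 are not constructive.
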